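# ON THE PERFORMANCE OF THE KERNEL ESTIMATE FOR ROUGH AND HEAVY-TAILED DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the expected $L_1$ error of the kernel estimate on the line, for any kernel that is a symmetric square integrable density with finite variance. A formula built from the bias and a compound Poisson variable is shown to have the right order for every density. Under a tail condition, its ratio to the expected error tends to one, uniformly over all smoothing factors. The condition holds whenever $\int\sqrt f<\infty$ or the tails are monotone, and it cannot simply be dropped. The limit theorem of Devroye and Wand (1993) is the case of rate $n^{-2/5}$. We also obtain exact constants at slower rates, for classes of densities with jumps, power singularities or power tails. Finally, the Devroye–Wand functional is shown to have exactly one minimizer up to location and scale, which we characterize.

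MATHEMATICS SUBJECT CLASSIFICATIONS: Primary: 62G07. Secondary: 62G20, 60G55, 49K15.

## 1. Introduction.

A density $f$ on the line is to be estimated from an independent sample $X_1,\dots,X_n$ by

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).$$

The smoothing factor $h>0$ is not random. Throughout the paper, $K$ is a symmetric density with

$$\alpha^2=\int K^2<\infty,\qquad \beta=\int x^2K(x)\,dx<\infty .$$

It need not be bounded or compactly supported. We seek the first-order behavior of $\mathbf EJ_{nh}$, where $J_{nh}=\int|f_{nh}-f|$.

For twice continuously differentiable densities of compact support, this behavior was found by Devroye and Penrod (1984) and Devroye and Györfi (1985). Hall and Wand (1988) carried out the minimization over $h$. Devroye and Wand (1993) identified the limit of $n^{2/5}\inf_h\mathbf EJ_{nh}$ as a multiple of a functional $Q(f)$, assuming a generalized second derivative, a moment condition, and a kernel of compact support. Their paper is the closest predecessor of this one.

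When $f$ is rough or heavy-tailed, $Q(f)=\infty$, and their result gives neither the rate nor the constant. In their Remark 3, they regard a simple general theory for such densities as out of reach, because the rate changes from one density to the next. General $L_1$ bounds are available in Devroye (1988), Holmström and Klemelä (1992) and Mason (2008). Exact results under weak smoothness are known for the $L_2$ error, which splits exactly into squared bias and variance; see van Eeden (1985), Cline (1990), van Es (1997) and Kabgani and Lotfian (2026).

We prove one asymptotic equivalent for $\mathbf EJ_{nh}$ that presupposes no rate. It holds uniformly in $h$, under a condition on the tails only. It contains the theorems of Devroye and Wand, and yields exact constants for all the beta and Student densities named in their remark. We also answer the question with which their paper opens, by determining the density that minimizes $Q$.

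## 2. Main result.

We write $\|\cdot\|$ for the $L_1$ norm of a function and for the total variation of a signed measure. Put

$$B_h=f*K_h-f,\qquad b(h)=\|B_h\|,\qquad \Delta_tf(x)=f(x+t)-2f(x)+f(x-t).$$

Let $D^2f$ be the second derivative in the sense of distributions. If it is a finite measure, $f''$ denotes the density of its absolutely continuous part. The associated kernel $L(x)=\int_{|x|}^\infty(y-|x|)K(y)\,dy$ of Devroye (1987) has integral $\beta/2$ and satisfies $D^2L=K-\delta_0$. Hence, when $D^2f$ is a finite measure,

$$B_h=h^2\,D^2f*L_h. \tag{1}$$

Let $N$ be standard normal, and set $G(a,y)=\mathbf E|aN+y|$. For an integrable function $a\ge0$ and a finite signed measure with Lebesgue decomposition $\mu=g\,dx+\mu_s$, define

$$\Psi(a,\mu)=\mathbf E\|Na+\mu\|=\int G(a,g)+\|\mu_s\| .$$

For any density $k$ we have $\|\mu*k_h\|\le\|\mu\|$. By weak lower semicontinuity of the norm, $\|\mu*k_h\|\to\|\mu\|$ as $h\to0$. Applying this to $Na+\mu$, and using $\|a*k_h-a\|\to0$, we get

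$$\Psi(a,\mu*k_h)\to\Psi(a,\mu). \tag{2}$$

Let $\mathcal D$ be the class of densities for which $\int\sqrt f<\infty$ and $D^2f$ is a finite measure. Put $A(K)=\alpha^{4/5}\beta^{1/5}$ and

$$Q(f)=\inf_{u>0}u^{-1/5}\,\Psi(\sqrt f,uD^2f)\quad(f\in\mathcal D),\qquad Q(f)=\infty\quad(f\notin\mathcal D).$$

By (2), this is the functional that Devroye and Wand define through mollifiers. We quote their result for comparison only.

LEMMA 1 (DEVROYE AND WAND, 1993). *Let $K$ have compact support and let $D^2f$ be a finite measure. Assume that there are $a>0$ and a positive even function $H$, nondecreasing on $[0,\infty)$, with $\int1/H<\infty$ and $\mathbf EH(X_1\pm a)<\infty$. Then $f\in\mathcal D$, and*

$$n^{2/5}\inf_h\mathbf EJ_{nh}\to2^{-1/5}A(K)Q(f). \tag{3}$$

For heavy tails, much of the error arises where a window of width $h$ contains only a few observations. The normal law must then be replaced. For $\lambda\ge0$, let

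$$Z(\lambda)=\sum_iK(\xi_i)-\lambda,$$

where the $\xi_i$ form a Poisson process of rate $\lambda$ on the line. Our formula is

$$R_{nh}=\int\mathbf E\left|B_h(x)+\frac{Z(nhf(x))}{nh}\right|dx .$$

The bias is kept as it is, while the noise at $x$ depends on $f$ only through the number $f(x)$. The size of the noise is described by

$$v_m=\min\big(f,\sqrt{f/m}\big),\qquad V(m)=\int v_m .$$

We say that $f\in\mathcal G$ if for every $\epsilon>0$ there is a $\delta>0$ such that $\sqrt f$ is integrable on the set

$$S_{\epsilon\delta}=\Big\{x:\ \operatorname*{ess\,sup}_{|t|\le\delta}|f(x+t)-f(x)|>\epsilon f(x)\Big\}.$$

Since $\sqrt f$ is always locally integrable, this concerns the tails alone.

REMARK 1. MEMBERS OF $\mathcal G$. Every density with $\int\sqrt f<\infty$ is in $\mathcal G$. So is every density with $f(x)\sim\kappa|x|^{-1-\nu}$ as $|x|\to\infty$, because $S_{\epsilon1}$ is then bounded. It also suffices that $\sqrt f$ have bounded variation outside a bounded interval. Indeed, for $x\in S_{\epsilon1}$, the number $(\sqrt{1+\epsilon}-1)\sqrt{f(x)}$ is at most the variation of $\sqrt f$ on $[x-1,x+1]$, which is integrable near $\pm\infty$. Thus $\mathcal G$ contains all densities with monotone tails, and in particular all finite mixtures of unimodal densities. □

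THEOREM 1. *(i) There are constants $0<c<C<\infty$, depending only on $K$, with the following property. For every density $f$, all $n\ge n_0(f,K)$ and all $h>0$, both $\mathbf EJ_{nh}$ and $R_{nh}$ lie between $c\,(b(h)+V(nh))$ and $C\,(b(h)+V(nh))$.*

*(ii) If $f\in\mathcal G$, then*

$$\lim_{n\to\infty}\ \sup_{h>0}\left|\frac{\mathbf EJ_{nh}}{R_{nh}}-1\right|=0 .$$

*In particular, $\inf_h\mathbf EJ_{nh}\sim\inf_hR_{nh}$.*

*(iii) For the uniform kernel on $[-1/2,1/2]$, there is a density outside $\mathcal G$ for which the displayed limit fails.*

When $\int\sqrt f<\infty$, the normal law reappears, however rough $f$ may be.

THEOREM 2. *(i) If $\int\sqrt f<\infty$ and $nh\to\infty$, then*

$$\mathbf EJ_{nh}\sim\int G\Big(\alpha\sqrt{f/(nh)},\,B_h\Big).$$

*(ii) Relation (3) holds for every density. If $f\in\mathcal D$ and $nh^5\to\gamma\in(0,\infty)$, then*

$$n^{2/5}\,\mathbf EJ_{nh}\to\Psi\big(\alpha\gamma^{-1/10}\sqrt f,\ \tfrac12\beta\gamma^{2/5}D^2f\big).$$

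Both theorems are proved in Section 5, which does not depend on Sections 3 and 4.

## 3. Measures of difficulty at slower rates.

We now evaluate $\inf_hR_{nh}$ in cases where $Q(f)=\infty$. Each of the following smoothness types defines an exponent $r$ and a constant $b_0$.

- **(S1)** $D^2f$ is a finite measure. Put $r=2$ and $b_0=\beta\|D^2f\|/2$.
- **(S2)** $f$ has bounded variation and no singular continuous part, and the sum $j(f)$ of its absolute jumps is positive. Put $r=1$ and $b_0=j(f)\int|x|K(x)\,dx$.
- **(S3)** For some $r\in(0,2)$ and finitely many distinct points $x_j$, we have $f=g+\sum_j\sigma_j(\cdot-x_j)$. Here $\sigma_j(x)=c_j^\pm|x|^{r-1}$ for $\pm x>0$, and $\|\Delta_tg\|=o(|t|^r)$ as $t\to0$. Put $b_0=\sum_j\|\sigma_j*K-\sigma_j\|$, and assume $b_0>0$.

Write $\ell(\lambda)=\mathbf E|Z(\lambda)|$. Each of the following tail types defines an exponent $s$ and a factor $w_0$.

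- **(T1)** $\int\sqrt f<\infty$. Put $s=1/2$ and $w_0=\alpha\sqrt{2/\pi}\int\sqrt f$.
- **(T2)** $f(x)\sim\kappa|x|^{-1-\nu}$ as $|x|\to\infty$, with $\kappa>0$ and $0<\nu<1$. Put $s=\nu/(1+\nu)$ and $w_0=\kappa^{1/(1+\nu)}\int_{\mathbb R}\ell(|y|^{-1-\nu})\,dy$.
- **(T3)** $f(x)\sim\kappa x^{-2}$ as $|x|\to\infty$, with $\kappa>0$. Put $s=1/2$ and $w_0=\alpha\sqrt{2\kappa/\pi}\,\frac{2r}{2r+1}\log n$.

THEOREM 3. *Let $f$ satisfy one of (S1)–(S3) and one of (T1)–(T3), the pair (S1), (T1) excepted. Then*

$$\inf_h\mathbf EJ_{nh}\sim(r+s)\Big(\frac{b_0}s\Big)^{\frac s{r+s}}\Big(\frac{w_0}r\Big)^{\frac r{r+s}}\,n^{-\frac{rs}{r+s}} .$$

*A sequence $h$ attains this asymptotically if and only if $h\sim h^*=\big(sw_0/(rb_0n^s)\big)^{1/(r+s)}$.*

The excepted pair is the class $\mathcal D$ of Theorem 2. The proof rests on two lemmas.

LEMMA 2 (THE BIAS). *Under each of (S1)–(S3), $b(h)\sim b_0h^r$ as $h\to0$. For every $\epsilon>0$ there is a bounded set $U$ with $\int_{U^c}|B_h|\le\epsilon b(h)$ for all small $h$. Under (S2) or (S3), $U$ can be chosen of arbitrarily small measure.*

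PROOF. Under (S1), use (1), (2) with $a=0$, and the tightness of $|D^2f|*L_h$ as $h\to0$.

Under (S2), let $T(x)=\int_{-\infty}^xK-I_{x\ge0}$. Then $\int T=0$ and $\|T\|=\int|x|K$. If $a_j$ is the jump at $x_j$,

$$B_h/h=f'*T_h+\sum_ja_jT_h(\cdot-x_j).$$

The first term tends to zero in $L_1$. The sum can be cut to finitely many terms with an arbitrarily small $L_1$ error, uniformly in $h$. The terms that remain concentrate at distinct points, so their norms add in the limit. Take for $U$ a small neighborhood of these points.

Under (S3), $\sigma_j$ is locally integrable and $\sigma_j''$ is integrable near $\pm\infty$. By homogeneity, $\|\Delta_t\sigma_j\|=|t|^r\|\Delta_1\sigma_j\|<\infty$. Since $\|\Delta_tf\|\le4$, the ratio $\|\Delta_tg\|/|t|^r$ is bounded over all $t\neq0$. Now

$$g*K_h-g=\tfrac12\int K(u)\,\Delta_{hu}g\,du,$$

so dominated convergence gives $\|g*K_h-g\|=o(h^r)$. The same identity shows that $\sigma_j*K-\sigma_j$ is integrable. Hence

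$$B_h/h^r=\sum_j(\sigma_j*K-\sigma_j)_h(\cdot-x_j)+o(1)\quad\text{in }L_1,$$

and we conclude as before. □

LEMMA 3 (THE VARIATION). *Let $W(m)=m^{-1}\int\ell(mf)$ and $m\to\infty$. Under (T1) or (T2), $W(m)\sim w_0m^{-s}$. Under (T3), $W(m)\sim\alpha\sqrt{2\kappa/\pi}\,m^{-1/2}\log m$.*

PROOF. By Lemma 8 below, $\ell$ is continuous, $\ell(\lambda)\le\min(2\lambda,\alpha\sqrt\lambda)$, and $\ell(\lambda)\sim\alpha\sqrt{2\lambda/\pi}$ as $\lambda\to\infty$. Dominated convergence settles (T1).

In the other cases, a bounded interval contributes $O(m^{-1/2})$. Under (T2), substitute $x=(\kappa m)^{1/(1+\nu)}y$ outside such an interval. The integrand tends to $\ell(|y|^{-1-\nu})$. It is dominated by a multiple of the integrable function $\min(|y|^{-1-\nu},|y|^{-(1+\nu)/2})$.

Under (T3), the range $|x|\ge\sqrt m/T$ contributes $O(m^{-1/2})$ for fixed $T$. On $T\le|x|\le\sqrt m/T$, the ratio of $\ell(mf(x))/m$ to $\alpha\sqrt{2\kappa/(\pi m)}/|x|$ is uniformly close to one when $T$ is large. The integral of $1/|x|$ over this range is $\log m+O(1)$. □

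PROOF OF THEOREM 3. By Remark 1, $f\in\mathcal G$. By Theorem 1(i) and (9) below, $\mathbf EJ_{nh}\to0$ forces $h\to0$ and $m=nh\to\infty$. We therefore consider only such sequences.

For an integrable variable $Y$ and a number $d$,

$$0\le|d|+\mathbf E|Y|-\mathbf E|Y+d|\le2\min(|d|,\mathbf E|Y|).$$

With $U$ as in Lemma 2, it follows that

$$0\le b(h)+W(m)-R_{nh}\le2\epsilon b(h)+\frac{2\alpha}{\sqrt m}\int_U\sqrt f .$$

Under (T2) or (T3), the last term is $o(W(m))$. Under (T1), we may take $U$ of small measure, which makes that term at most $\epsilon W(m)$. Thus Theorem 1 gives

$$\mathbf EJ_{nh}\sim b_0h^r+W(m).$$

Under (T1) or (T2), we may replace $W(m)$ by $w_0m^{-s}$. Under (T3), we may do so when $\log m\sim\frac r{r+s}\log n$. This relation holds for $h^*$. It also holds for every sequence with error at most $n^{-rs/(r+s)+o(1)}$, since both $h^r$ and $m^{-s}$ then obey that bound.

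Finally, $b_0h^r+w_0(nh)^{-s}$ equals the expression in the theorem times $(sy^r+ry^{-s})/(r+s)$, where $y=h/h^*$. This factor is at least one, and it tends to one if and only if $y\to1$. □

Some cases are listed below.

• DENSITIES WITH JUMPS. Under (S2) and (T1),

$$n^{1/3}\inf_h\mathbf EJ_{nh}\to3\left(\frac{\alpha^2\int|x|K}{2\pi}\ j(f)\Big(\int\sqrt f\Big)^2\right)^{1/3}.$$

The uniform density, a special case, was already studied by Devroye and Györfi (1985).

• THE BETA DENSITIES. Let $f(x)=c_ax^{a-1}(1-x)^{a-1}$ on $(0,1)$, with $0<a<2$. Put $\sigma(x)=x^{a-1}I_{x>0}$ and $g(x)=f(x)-c_a\sigma(x)-c_a\sigma(1-x)$. Near $0$, $g$ is a smooth function plus $x_+^a$ times a smooth function, and symmetrically near $1$. Away from these points $g''$ is integrable. Hence

$$\|\Delta_tg\|=O\Big(|t|^{a+1}+t^2\int_{|t|}^1x^{a-2}dx\Big)=o(|t|^a).$$

Also $\sigma*K\neq\sigma$ on the negative half-line. So (S3) holds with $r=a$ and $b_0=2c_a\|\sigma*K-\sigma\|$. The rate is $n^{-a/(2a+1)}$.

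• THE STUDENT DENSITIES. With $\nu<1$ degrees of freedom, (S1) and (T2) hold, and the rate is $n^{-2\nu/(2+3\nu)}$. The Cauchy density satisfies (S1) and (T3), with $\kappa=1/\pi$ and $\|f''\|=3\sqrt3/(2\pi)$. For it,

$$\inf_h\mathbf EJ_{nh}\sim\frac{(15\sqrt3)^{1/5}}\pi\,A(K)\,n^{-2/5}\log^{4/5}n .$$

## 4. The best density.

By Theorem 2, the easiest density to estimate is the one that minimizes $Q$. The corresponding $L_2$ problem was solved by Terrell (1990). For $Q$, Devroye and Wand (1993) searched parametric families numerically and reached the value $1.9231$; see also Wand and Devroye (1993).

The problem becomes strictly convex when the unknown is the square of the density-quantile function of Parzen (1979). Seeking convexity in mass coordinates is in the spirit of McCann (1997), although the variable used here is different.

Let $\mathcal P$ consist of the continuous functions $p\ge0$ on $\mathbb R$ that vanish off $(0,1)$, such that $D^2p$ is a finite measure and $a_p=(2p)^{-1/4}I_{(0,1)}$ is integrable. Note that $D^2p$ may have atoms at $0$ and $1$. Define

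$$\mathcal E(p)=\Psi(a_p,D^2p).$$

Let $\phi$ and $\Phi$ be the normal density and distribution function.

THEOREM 4. *There is exactly one $p\in\mathcal P$, positive and smooth on $(0,1)$, such that with $z=(2p)^{1/4}p''$,*

$$\big(2\Phi(z)\big)''=\phi(z)\,(2p)^{-5/4}\ \text{ on }(0,1),\qquad p'(0+)=p'(1-)=0. \tag{4}$$

*Let $f_*$ be the density with quantile function $t\mapsto\int_{1/2}^t(2p)^{-1/2}$. Then $Q(f)\ge Q(f_*)$ for every density $f$. Equality holds if and only if $f$ arises from $f_*$ by a change of location and scale.*

*The density $f_*$ is symmetric, unimodal and twice continuously differentiable, with compact support $[-\omega,\omega]$. On $(-\omega,\omega)$ it is analytic and has exactly two inflection points. Moreover,*

$$f_*(\omega-y)\sim\frac1{36}\,y^4\log\frac1y\qquad(y\downarrow0).$$

We need some elementary properties of $G$. It is convex and positively homogeneous, and $G(a,y)\ge\max(a\sqrt{2/\pi},|y|)$. For $a>0$ and $z=y/a$, its partial derivatives are

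$$\partial_yG=\theta\stackrel{\rm def}=2\Phi(z)-1,\qquad \partial_aG=I(\theta)\stackrel{\rm def}=2\phi(z).$$

Put $I(\pm1)=0$. Then $G(a,y)\ge aI(\theta)+y\theta$ for all $|\theta|\le1$, with equality at $\theta=2\Phi(y/a)-1$. Furthermore $I'(\theta)=-z$, and Mills' ratio gives

$$I(\pm(1-y))\le Cy\sqrt{\log(1/y)}\qquad(0<y\le1/2). \tag{5}$$

LEMMA 4. *Let $f\in\mathcal D$ have distribution function $F$. There is a $p_f\in\mathcal P$ with $p_f(F)=f^2/2$, and $\mathcal E(p_f)\le\Psi(\sqrt f,D^2f)$.*

PROOF. Take $f$ continuous and $f'$ right-continuous. Both vanish at $\pm\infty$. Let $q=f'\circ F^{-1}$ on $(0,1)$ and $q=0$ elsewhere, and put $p_f(t)=\int_0^tq$. Then

$$p_f(F(x))=\int_{-\infty}^xf'f=f^2(x)/2 ,$$

so $p_f\ge0$, $p_f(1)=0$ and $\int a_{p_f}=\int\sqrt f$. Since $F^{-1}$ increases, the variation of $q$ is at most that of $f'$. Thus $\|D^2p_f\|\le\|D^2f\|$.

By the chain rule, $p_f''(F)=f''/f$ almost everywhere on $\{f>0\}$. With $G_0(a,y)=G(a,y)-|y|$, homogeneity gives $\int G_0(a_{p_f},p_f'')=\int G_0(\sqrt f,f'')$. Add this to the previous inequality. □

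LEMMA 5. *$\mathcal E$ has a unique minimizer in $\mathcal P$. It is symmetric about $1/2$ and positive on $(0,1)$.*

PROOF. Along a minimizing sequence, $\|D^2p_k\|$ is bounded, so the $p_k$ are uniformly Lipschitz. Along a subsequence, $p_k\to p$ uniformly and $D^2p_k\to D^2p$ weakly. For fixed $T$, $\min(a_{p_k},T)\to\min(a_p,T)$ in $L_1$. Monotonicity of $G$ in $a$, lower semicontinuity of the norm and Fatou's lemma give

$$\liminf\mathcal E(p_k)\ge\Psi(\min(a_p,T),D^2p).$$

Letting $T\to\infty$ shows that $p$ belongs to $\mathcal P$ and is a minimizer.

The functional $\Psi$ is convex and strictly increasing in $a$, and $y\mapsto(2y)^{-1/4}$ is strictly convex. So $\mathcal E$ is strictly convex. This gives uniqueness, and hence symmetry.

Suppose that $p(\tau)=0$ with $0<\tau<1$. The atom of $D^2p$ at $\tau$ is then $|p'(\tau-)|+|p'(\tau+)|$. Consider the elements of $\mathcal P$ given on $[0,1]$ by

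$$p_1(t)=\tau^{-8/5}p(\tau t),\qquad p_2(t)=(1-\tau)^{-8/5}p(\tau+(1-\tau)t).$$

A change of variable gives $\mathcal E(p)=\tau^{3/5}\mathcal E(p_1)+(1-\tau)^{3/5}\mathcal E(p_2)$. This exceeds $\min\mathcal E$, a contradiction. □

LEMMA 6. *The minimizer $p$ is analytic on $(0,1)$ and satisfies (4). On $(0,1/2)$ we have $p'>0$, and $z$ decreases strictly from $+\infty$ to a negative value. With $a=a_p$ and $\theta=2\Phi(z)-1$, there is a constant $\lambda>0$ such that*

$$aI(\theta)+\theta'p'=\lambda. \tag{6}$$

PROOF. At first, $z=p''/a$ and $\theta$ are defined only almost everywhere. Let $\mu_s$ be the singular part of $D^2p$. Suppose that $|\zeta|\le Cp$, and that $D^2\zeta$ is a finite measure whose singular part is $\chi\mu_s$ with $\chi$ bounded. By dominated convergence, $\mathcal E(p+\epsilon\zeta)$ is differentiable at $\epsilon=0$. Therefore

$$\int_0^1\big(\theta\zeta''-\tfrac12I(\theta)a^5\zeta\big)+\int\chi\,d|\mu_s|=0. \tag{7}$$

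*Part 1: the equation.* Smooth $\zeta$ with compact support in $(0,1)$ give $D^2\theta=\frac12I(\theta)a^5$. The right side is locally bounded and almost everywhere positive. So $\theta$ has a $C^1$ version, which is then $C^2$, strictly convex and symmetric. Thus $|\theta|<1$ on $(0,1)$, unless $\theta(1/2)=-1$.

In that event let $y=1+\theta$, so that $y(1/2)=y'(1/2)=0$. Just to the right of $1/2$, (5) gives $y''\le Cy\sqrt{\log(1/y)}$. Multiplying by $y'>0$ and integrating, we find $y'^2\le Cy^2\sqrt{\log(1/y)}$. Then $\log^{3/4}(1/y)$ has a bounded derivative, which contradicts $y(1/2)=0$.

*Part 2: the interior.* Let $\chi$ be the indicator of a compact interval $S\subset(0,1)$. Add to $\chi\mu_s$ a smooth function, compactly supported in $(0,1)$, that cancels its mass and first moment. The sum is $D^2\zeta$ for a $\zeta$ with compact support in $(0,1)$. Integration by parts turns (7) into $|\mu_s|(S)=\int_S\theta\,d\mu_s$. As $|\theta|<1$, $\mu_s$ vanishes on $(0,1)$.

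Hence $(p,\theta)$ solves the analytic system $p''=za$, $\theta''=\frac12I(\theta)a^5$, and is analytic. On $(0,1/2]$, $z$ decreases strictly, so $p''$ changes sign at most once, from plus to minus. Since $p'(0+)\ge0=p'(1/2)$, we get $z(1/2)<0$ and $p'>0$ on $(0,1/2)$.

Using $a'=-a^5p'/2$ and $I'(\theta)=-z$, we see that the left side of (6) has derivative zero. Its value at $1/2$ is positive. Because $\theta'p'<0$ on $(0,1/2)$, we have there

$$aI(\theta)>\lambda,\qquad|\theta'|\,p'<aI(\theta). \tag{8}$$

*Part 3: the endpoints.* Suppose that $p'(0+)>0$. In (7) we may then take $\zeta$ smooth on $(0,\infty)$, equal to $t_+$ near $0$, and zero beyond $1/2$. This gives $\theta(t)-t\theta'(t)\to1$ as $t\downarrow0$. As $\theta$ is bounded and convex, $t\theta'(t)\to0$, so $\theta(0+)=1$.

By (8), $|\theta'|\le Ct^{-1/4}$ near $0$, whence $1-\theta\le Ct^{3/4}$. Now (5) gives $aI(\theta)\to0$, contrary to (8). Hence $p'(0+)=0$.

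Suppose finally that $z(0+)<\infty$. Integrating $p'p''=zap'$ gives $p'^2\le Cp^{3/4}$, so $p\le Ct^{8/5}$. Then $\theta''\ge ct^{-2}$ near $0$ for some $c>0$. This is impossible for a bounded function. □

PROOF OF THEOREM 4. Lemma 6 provides a solution of (4). Conversely, let $q$ be any solution as in the theorem. Its function $\theta$ is bounded and convex, so it extends continuously to $[0,1]$.

Let $\zeta\in\mathcal P$ and $\Gamma(s,t)=\min(s,t)-st$. Then $\zeta(s)=-\int\Gamma(s,t)\,D^2\zeta(dt)$, the function $\theta(t)+\int\Gamma(s,t)\theta''(s)\,ds$ is affine, and $D^2\zeta$ annihilates affine functions. Fubini's theorem yields $\int\theta\,dD^2\zeta=\int\theta''\zeta$. Therefore

$$\mathcal E(\zeta)\ge\int_0^1\big(I(\theta)(2\zeta)^{-1/4}+\theta''\zeta\big),$$

with equality for $\zeta=q$. By (4), $q$ minimizes the integrand at each point. So $q$ is the minimizer $p$ of Lemma 5.

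Since $z\ge1$ near $0$, we have $p'^2\ge cp^{3/4}$ and $p\ge ct^{8/5}$ there. Hence $\omega=\int_0^{1/2}(2p)^{-1/2}$ is finite. At the quantile of order $t$,

$$f_*=\sqrt{2p(t)},\qquad f_*'=p'(t),\qquad f_*''=z(t)\sqrt{f_*}.$$

Lemma 6 now gives unimodality, analyticity and the two inflection points. It also shows that $f_*\in\mathcal D$ and $\Psi(\sqrt{f_*},D^2f_*)=\mathcal E(p)$.

For $f\in\mathcal D$ and $f_\sigma(x)=f(x/\sigma)/\sigma$, we have

$$\Psi(\sqrt{f_\sigma},D^2f_\sigma)=u^{-1/5}\Psi(\sqrt f,uD^2f),\qquad u=\sigma^{-5/2}.$$

This is continuous in $u$ and tends to infinity at $0$ and $\infty$, so $Q(f)$ is attained at some $\sigma$. By Lemma 4, $Q(f)\ge\mathcal E(p)$, and thus $Q(f_*)=\mathcal E(p)$. If $Q(f)=\mathcal E(p)$, then $p_{f_\sigma}=p$. The distribution function of $f_\sigma$ then solves $F'=\sqrt{2p(F)}$. Since $p>0$ on $(0,1)$, this determines it up to translation.

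It remains to study an endpoint, say the left one. Write $f=f_*$, take $\tau=\log(1/f)$ as the variable, and put

$$w=\frac\lambda{aI(\theta)}=\frac{\lambda\sqrt f}{2\phi(z)}\in(0,1).$$

From (6) and $f''=z\sqrt f$,

$$\frac{dz}{d\tau}=\frac{(1-w)f^{3/2}}{f'^2},\qquad f'^2=2f^{3/2}\int_0^\infty z(\tau+u)e^{-3u/2}\,du .$$

As $z$ increases to infinity with $\tau$, we get $f'^2\ge\frac43zf^{3/2}$. Hence $0<dz/d\tau\le1$ for large $\tau$, and so $f'^2=\frac43f^{3/2}(z+O(1))$. Since $\log w$ equals $(z^2-\tau)/2$ plus a constant,

$$\frac{d\log w}{d\tau}=\frac14-\frac34w+o(1).$$

Thus $w$ stays away from zero, and $z^2=\tau+O(1)$. It follows that $f''\to0$ and $f'\sim(2/\sqrt3)f^{3/4}\tau^{1/4}$. By integration, the distance to the endpoint is $y\sim2\sqrt3\,(f/\tau)^{1/4}$. So $\tau\sim4\log(1/y)$ and $f\sim y^4\tau/144$, as claimed. □

REMARK 2. PARAMETRIC FAMILIES. The logarithmic factor shows that no beta density and no power of the cosine is optimal. We do not evaluate $Q(f_*)$ numerically. □

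## 5. Proofs of Theorems 1 and 2.

In this section, $c$ and $C$ are positive constants that depend only on $K$, while $c_f>0$ may also depend on $f$. The use of Wiener's lemma to compare approximation errors, as in the next proof, goes back to Shapiro (1968).

LEMMA 7. *For every density $f$, all $h>0$ and all real $u$,*

$$\int\big(f(x-hu)-2f(x)\big)_+dx\le\|\Delta_{hu}f\|\le C(1+u^2)\,b(h).$$

PROOF. The first inequality holds because $f(x+hu)\ge0$.

Wiener's lemma states that if $k\in L_1$ and $1+\hat k$ has no zero, then $1/(1+\hat k)=1+\hat k_1$ for some $k_1\in L_1$. Here hats denote Fourier transforms. We have $\xi^2\hat L=1-\hat K$ and $\hat L>0$. So the lemma applies to $k=L-K$, for which $1+\hat k=(1+\xi^2)\hat L$. For the Laplace density $\Lambda(x)=e^{-|x|}/2$,

$$1-\hat\Lambda=\frac{\xi^2}{1+\xi^2}=(1-\hat K)(1+\hat k_1).$$

Hence $g=f*\Lambda_h$ satisfies $\|g-f\|\le(1+\|k_1\|)b(h)$. Also $h^2g''=g-f$. Finally,

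$$\|\Delta_{hu}f\|\le4\|f-g\|+h^2u^2\|g''\|=(4+u^2)\|f-g\|.\qquad\square$$

Take $u=1/h$, and note that $\|\Delta_1f\|>0$ because $\hat f$ does not vanish near zero. This gives the first of the following bounds. The second is clear from the definition of $V$, and the third follows from the first two:

$$b(h)\ge c_f\min(1,h^2),\qquad V(m)\ge V(1)\min(1,m^{-1/2}),\qquad b(h)+V(nh)\ge c_fn^{-2/5}. \tag{9}$$

Let $(\xi_i,y_i)$ be a Poisson process of unit rate on $\mathbb R\times(0,\infty)$. For a function $g\ge0$ with $\int Kg<\infty$, put

$$Z(g)=\sum_iK(\xi_i)I_{y_i\le g(\xi_i)}-\int Kg .$$

For constant $g=\lambda$, this is the variable of Section 2. Write $v(\lambda)=\min(\lambda,\sqrt\lambda)$, so that $v_m=v(mf)/m$. Fix $k_0>0$ such that $\{K>k_0\}$ has positive measure, and let $K^0$ be the uniform density on that set.

LEMMA 8 (THE VARIABLES $Z$).

*(a) $\mathbf E|Z(g_1)-Z(g_2)|\le\min\Big(2\int K|g_1-g_2|,\ \big(\int K^2|g_1-g_2|\big)^{1/2}\Big)$.*

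*(b) $\mathbf E|Z(g)|\ge c\,v\big(\int K^0g\big)$. In particular, $cv(\lambda)\le\mathbf E|Z(\lambda)|\le Cv(\lambda)$.*

*(c) The quantity $\sup_y\big|\mathbf E|Z(\lambda)/\sqrt\lambda+y|-G(\alpha,y)\big|$ is at most $2\alpha$, and tends to zero as $\lambda\to\infty$.*

PROOF. The difference in (a) is a centered sum of terms $\pm K(\xi_i)$ over the points between the two graphs. Bound it by the triangle inequality, or by its standard deviation.

For (b), let $Z'$ be an independent copy of $Z(g)$. Then $2\mathbf E|Z(g)|\ge\mathbf E|Z(g)-Z'|$. The difference is a sum of terms $\pm K(\xi_i)$, with independent fair signs, over a Poisson process of intensity $2g$. By Khinchin's inequality, its mean absolute value is at least $c\,\mathbf E\sqrt P$, where $P$ is Poisson with mean $\mu=2\int_{K>k_0}g$. By Hölder's inequality,

$$\mathbf E\sqrt P\ge\frac{(\mathbf EP)^{3/2}}{(\mathbf EP^2)^{1/2}}=\frac\mu{\sqrt{1+\mu}}\ge c\,v\Big(\int K^0g\Big).$$

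The upper bound in (b) is (a) with $g_2=0$.

For (c), $Z(\lambda)$ has stationary independent increments in $\lambda$, mean zero and variance $\alpha^2\lambda$. So $Z(\lambda)/\sqrt\lambda\to\alpha N$ in distribution, with constant second moment. Expectations therefore converge uniformly over all functions with Lipschitz constant one. □

The next lemma is the main step. It replaces a variable intensity by a constant one. The factor $\rho_M$ stays bounded however far apart the two intensities are, and this is where we use $K\ge0$.

LEMMA 9. *For each $M\ge1$ there is a bounded nondecreasing function $\rho_M$ on $[0,\infty)$, depending only on $K$ and $M$, with $\rho_M(0+)=0$ and the following property. Let $\lambda>0$, let $g\ge0$ satisfy $\int Kg<\infty$, and put*

$$d=\int Kg-\lambda,\qquad e=\frac1\lambda\int K|g-\lambda|,\qquad\eta=\int_{K>M}K\,(g-2\lambda)_+ .$$

*Then*

$$\big|\mathbf E|Z(g)+d|-\mathbf E|Z(\lambda)+d|\big|\le\rho_M(e)\,v(\lambda)+2\eta. \tag{10}$$

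PROOF. Let $g^*=g$ on $\{K\le M\}$ and $g^*=\min(g,2\lambda)$ on $\{K>M\}$. By Lemma 8(a), $\mathbf E|Z(g)-Z(g^*)|\le2\eta$.

*Part 1.* We have $|g^*-\lambda|\le|g-\lambda|$ everywhere, and $|g^*-\lambda|\le\lambda$ on $\{K>M\}$. Hence

$$\int K|g^*-\lambda|\le e\lambda,\qquad\int K^2|g^*-\lambda|\le\lambda\,\sigma(e),$$

where $\sigma(e)=\inf_{T\ge M}\big(Te+\int_{K>T}K^2\big)$. By Lemma 8(a), (10) holds with $\max(2e,\sqrt{\sigma(e)})$ in place of $\rho_M(e)$. This function is nondecreasing and tends to zero with $e$.

*Part 2.* Both expectations in (10) are at least $|d|$, and the second is at most $|d|+Cv(\lambda)$. We bound the first from above.

If $\lambda\le1$, note that $Z(g)+d+\lambda$ is nonnegative with mean $d+\lambda$. So $\mathbf E|Z(g)+d|\le|d|+2\lambda$.

If $\lambda>1$, use $\int K^2g^*\le M(\lambda+|d|)+2\alpha^2\lambda$. This gives

$$\begin{aligned}\mathbf E|Z(g)+d|&\le2\eta+\sqrt{d^2+M|d|+(M+2\alpha^2)\lambda}\\&\le2\eta+|d|+M/2+\sqrt{(M+2\alpha^2)\lambda}.\end{aligned}$$

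Thus (10) also holds with a constant, depending on $K$ and $M$, in place of $\rho_M(e)$. Take the minimum of the two bounds. □

PROOF OF THEOREM 1. We Poissonize the sample size, as is usual in the study of $L_1$ norms (Horváth, 1991; Giné, Mason and Zaitsev, 2003). Let $\tilde R_{nh}$ be the expected $L_1$ error of $n^{-1}\sum_{i\le P_n}K_h(\cdot-X_i)$, where $P_n$ is Poisson with mean $n$ and independent of the data. Then

$$|\mathbf EJ_{nh}-\tilde R_{nh}|\le\mathbf E|P_n-n|/n\le n^{-1/2}.$$

By (9), this is $o(b(h)+V(nh))$ uniformly in $h$. We may therefore work with $\tilde R_{nh}$.

Put $m=nh$ and $g_x(u)=mf(x-hu)$. The points $(x-X_i)/h$, $i\le P_n$, form a Poisson process of intensity $g_x$. Hence

$$\tilde R_{nh}=\frac1m\int\mathbf E|Z(g_x)+mB_h(x)|\,dx .$$

Where $f(x)=0$, the integrands of $\tilde R_{nh}$ and $R_{nh}$ both equal $f*K_h(x)$. Elsewhere apply Lemma 9 with $\lambda=mf(x)$. There $d=mB_h(x)$, and $e$ equals

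$$e_h(x)=\frac1{f(x)}\int K(u)\,|f(x-hu)-f(x)|\,du .$$

Integrate over $x$, and use Lemma 7 for the term $\eta$. The result is

$$|\tilde R_{nh}-R_{nh}|\le\int_{f>0}\rho_M(e_h)\,v_m+C\,b(h)\int_{K>M}(1+u^2)K(u)\,du. \tag{11}$$

*Part (i).* By Jensen's inequality, $R_{nh}$ and $\tilde R_{nh}$ are at least $b(h)$. By Lemma 8(b),

$$cV(m)-b(h)\le R_{nh}\le CV(m)+b(h).$$

This settles $R_{nh}$. The upper bound for $\tilde R_{nh}$ follows from (11) with $M=1$.

The density $K^0$ is symmetric and at most $CK$, so Lemma 7 gives $\|f*K^0_h-f\|\le Cb(h)$. Since $v$ has Lipschitz constant one, Lemma 8(b) yields

$$\tilde R_{nh}\ge\frac cm\int v(m\,f*K^0_h)-b(h)\ge cV(m)-Cb(h).$$

Together with $\tilde R_{nh}\ge b(h)$, this is the lower bound.

*Part (ii).* The last integral in (11) tends to zero as $M\to\infty$. It is thus enough to prove, for fixed $M$ and an arbitrary sequence $h=h_n$, that

$$\int_{f>0}\rho_M(e_h)\,v_m=o\big(b(h)+V(m)\big). \tag{12}$$

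Passing to subsequences, we may assume that $h$ is bounded away from zero or tends to zero. In the first case $V(m)\to0$, while $b(h)$ is bounded below by (9). So (12) holds.

Let $h\to0$. Fix $\epsilon>0$, and take $\delta$ and $S=S_{\epsilon\delta}$ from the definition of $\mathcal G$. Continuity of translation in $L_1$ gives $\int fe_h\to0$. Along a further subsequence, $e_h\to0$ almost everywhere on $\{f>0\}$. By (9),

$$\frac{v_m}{V(m)}\le\frac{f+\sqrt f}{V(1)}\qquad\text{for all }m>0 .$$

The right side is integrable on $S$. By dominated convergence, $S$ contributes $o(V(m))$ to (12).

For $x\notin S$, we split the integral defining $e_h(x)$ at $|u|=\delta/h$. On the outer range we use $|y-f(x)|\le f(x)+(y-2f(x))_+$, valid for $y\ge0$. For small $h$, this gives $e_h\le2\epsilon+q_h/f$, where

$$q_h(x)=\int_{|u|>\delta/h}K(u)\big(f(x-hu)-2f(x)\big)_+du .$$

By Lemma 7,

$$\int q_h\le Cb(h)\int_{|u|>\delta/h}(1+u^2)K(u)\,du=o(b(h)).$$

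At each $x\notin S$, either $e_h\le3\epsilon$ or $v_m\le f\le q_h/\epsilon$. So the complement of $S$ contributes at most $\rho_M(3\epsilon)V(m)+o(b(h))$. Letting $\epsilon\to0$ proves (12).

*Part (iii).* Let $w$ have period one and take the values $1/2$ and $3/2$ on alternate half-periods. Choose $\epsilon_k>0$ with sum one and $\sum_{j>k}\epsilon_j=o(\epsilon_k)$. We build $f$ from blocks on bounded intervals that are at distance at least $2$ from each other.

Let $g$ be the sum of the first $k-1$ blocks. Choose $h_k\le1$, and then $n_k$, so that with $m_k=n_kh_k$,

$$\|g*K_{h_k}-g\|+\int\min\big(g,\sqrt{g/m_k}\big)+n_k^{-1/2}\le\epsilon_k/k .$$

The $k$-th block is $w(x/h_k)/m_k$, on an interval whose length makes its mass $\epsilon_k$. That length is asymptotic to $\epsilon_km_k$.

Take $(n,h)=(n_k,h_k)$. By Lemmas 8 and 9 with $M=1$, the integrands of $R_{nh}$ and $\tilde R_{nh}$ are at most $|B_h|+Cv_m$. So the other blocks contribute $o(\epsilon_k)$, and the points within $h_k$ of the ends of block $k$ contribute $O(1/n_k)$.

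On the rest of block $k$ we have $f*K_h=1/m$. With $P_\lambda$ Poisson of mean $\lambda$, the integrand of $\tilde R_{nh}$ there is $\mathbf E|P_1-w|/m$, and that of $R_{nh}$ is $\mathbf E|P_w+1-2w|/m$. Averaged over the two values of $w$, these expectations are $\frac52e^{-1}$ and $\frac72e^{-3/2}$. Hence $\mathbf EJ_{nh}/R_{nh}\to5\sqrt e/7>1$ along this sequence. □

PROOF OF THEOREM 2. Let $\int\sqrt f<\infty$ and $m=nh\to\infty$. Lemma 8(c) and dominated convergence give

$$R_{nh}=\int G\big(\alpha\sqrt{f/m},B_h\big)+o(m^{-1/2}).$$

Part (i) follows from Theorem 1 and (9).

If $f\in\mathcal D$ and $nh^5\to\gamma$, then part (i), (1) and (2) give the limit displayed in part (ii). With $u=\beta\sqrt\gamma/(2\alpha)$, that limit equals

$$2^{-1/5}A(K)\,u^{-1/5}\,\Psi(\sqrt f,uD^2f). \tag{13}$$

Now let $f$ be arbitrary, and suppose that $\mathbf EJ_{nh}=O(n^{-2/5})$ along a subsequence. By Theorem 1(i) and (9), $nh^5$ stays in a compact subset of $(0,\infty)$ along it. Moreover $b(h)=O(h^2)$ and $V(m)=O(m^{-1/2})$.

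Since $\sqrt m\,V(m)$ increases to $\int\sqrt f$, this integral is finite. Lemma 7 with $u=t/h$ and $h\to0$ shows that $\|\Delta_tf\|/t^2$ is bounded in $t$. As $\Delta_tf/t^2\to D^2f$ in the sense of distributions, $D^2f$ is a finite measure. So $f\in\mathcal D$. For $f\notin\mathcal D$ no such subsequence exists, and (3) holds with infinite limit.

For $f\in\mathcal D$, (13) gives the upper bound in (3). By what was just shown, every subsequence of an asymptotically optimal sequence has a further subsequence along which $nh^5$ converges in $(0,\infty)$. Then (13) gives the lower bound. □
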